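# Continuous Scalarization without Side Conditions and the Complexity of Weak Efficiency for Cones with Possibly Empty Interior

Claude

*Autonomous unpublished manuscript*

**Abstract**

A theorem of Flores-Bazán, Flores-Bazán and Laengle describes the solutions of a unified vector optimization problem as the minimizers of a Gerstewitz function that also satisfy a vectorial side condition. That function may be discontinuous and take the value $+\infty$. In metrizable locally convex spaces, we determine exactly when a finite, continuous Gerstewitz function, depending on the problem, characterizes a solution with no side condition. In particular, let $P$ be a proper closed convex cone with a quasi-interior point and let $Y+P$ be closed. Then the weakly efficient points of $Y$ are precisely the minimizers of strictly monotone functions of this kind. In normed spaces we find the best modulus of continuity, up to an arbitrarily small linear term.

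We then consider closed convex cones in Banach spaces that have quasi-relative interior points and are not subspaces. One fixed lower semicontinuous function detects weak efficiency on all compact sets if and only if the cone has nonempty relative interior. Otherwise some compact set has a non-Borel weakly efficient set and, if the space is separable, the equality of efficiency and weak efficiency is a $\mathbf\Pi^1_2$-complete property of compact sets. For closed convex sets, linear scalarization on lower sections is exact without any constraint qualification.

**Keywords.** Vector optimization, Scalarization, Weak efficiency, Quasi-relative interior, Nonconvex separation, Analytic sets.

**AMS Subject Classification:** 90C29, 90C26, 90C48, 54H05.

## 1 Introduction

Scalarization replaces a problem with several criteria by problems with one. When the ordering cone has interior points, the Gerstewitz function does this for weak efficiency without loss: it is finite, continuous and strictly monotone, and its minimizers are the weakly efficient solutions. The positive cones of the commodity spaces $L^p$ and $l^p$, $1\le p<+\infty$, have no interior points. In these spaces weak efficiency is defined through the quasi-relative interior [1, 7], and the Gerstewitz function loses all of these properties.

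Flores-Bazán, Flores-Bazán and Laengle [7, Theorem 4.3] recovered a characterization by adding a condition on the vector values of the scalar minimizers. From it they obtained a complete scalarization [7, Theorem 4.8]. They also obtained a criterion for the equality of efficiency and weak efficiency [7, Corollary 5.3], which extends that of Bonnisseau and Crettez [3]. The added condition, however, restates the vector problem on the set of scalar minimizers, and this set can be the whole feasible set (Example 7.2).

This paper has two aims. The first is to remove the side condition and, at the same time, to make the scalarizing function finite and continuous. In metrizable locally convex spaces, Theorem 4.3 gives a necessary and sufficient condition for this to be possible, for exact and approximate solutions of the unified problem. For a closed convex cone $P$ the condition holds at every weakly efficient solution, provided $f(M)+P$ is closed and either $P$ has a quasi-interior point, or $P$ has a quasi-relative interior point and $f(M)$ is bounded. The function can then be taken strictly monotone, so that all of its minimizers are solutions (Theorem 4.6). The theorem of [7] needs neither metrizability nor closedness; Example 4.8 shows that neither can be omitted from the stronger conclusion.

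Our functions depend on the problem and need not be convex. The second aim is to show that this is unavoidable. In a Banach space, a fixed lower semicontinuous function, or a Borel-parametrized family of such functions, describes weak efficiency on compact sets exactly when the cone has nonempty relative interior (Theorem 5.3). For closed convex sets, on the other hand, positive linear functionals on lower sections always suffice (Theorem 5.1).

General accounts of scalarization are given in the books [18, 22]. The descriptive set theory that we use is in [17].

Section 2 states the problem and discusses earlier work, and Section 3 collects preliminaries. Section 4 contains a separation theorem and the main scalarization results. Section 5 deals with fixed scalarizations, and Section 6 with the equality of the two solution sets. Sections 7 and 8 treat $L^p$ and $l^p$, and Section 9 concludes.

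## 2 Formulation of the Problem

Let $L$ be a real Hausdorff locally convex space, $M$ a nonempty set and $f:M\to L$. Let $q\neq0$, and let $\emptyset\ne S\subsetneq L$ satisfy $S-\mathbb R_{++}q\subseteq S$, where $\mathbb R_{++}=\,]0,+\infty[$. Following [7, 8], for $\varepsilon\in\mathbb R$ consider the problem

$$\text{find }\bar x\in M:\qquad f(x)-f(\bar x)\notin-\varepsilon q+S\quad\forall\,x\in M,\ x\ne\bar x .$$

Its solution set is $E_S(\varepsilon q)$, and $E_S:=E_S(0)$. For a scalar function $g$, we write $E(g,M,\varepsilon)$ for the set of $\bar x\in M$ with $g(x)\ge g(\bar x)-\varepsilon$ for all $x\in M$, and $E(g,M):=E(g,M,0)$. The Gerstewitz function is

$$\xi_{q,S}(y):=\inf\{t\in\mathbb R:\ y\in tq+S\}.$$

Suppose that $-r_0:=\xi_{q,S}(0)$ is finite and $\varepsilon\ge0$. Theorem 4.3 of [7] states that $\bar x\in E_S((\varepsilon+r_0)q)$ if and only if $\bar x\in E(\xi_{q,f(\bar x)+S}\circ f,M,\varepsilon)$ and every other element $x$ of the latter set satisfies

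$$f(x)-f(\bar x)\in\big[(\varepsilon-r_0)q+\operatorname{cl}(S-\mathbb R_{++}q)\big]\setminus\big[-(\varepsilon+r_0)q+S\big].\tag{1}$$

We call (1) the *side condition*.

The closest earlier result without such a condition is due to Gerth and Weidner [11, Corollary 3.3]; see also [23, Theorem 1 and Corollary 3]. For a cone with nonempty interior, they show that a point minimizes a continuous strictly monotone function if and only if it is minimal with respect to a suitable open enlargement of the cone. Here we construct the enlargement, and no interior point is needed.

Work on nonsolid cones after [7] has followed several lines. Algebraic versions of the Gerstewitz function are studied in [15, 22], and cones with nonempty intrinsic core in [13]; the intrinsic core of $L^p_+$ is empty. Linear scalarization of weak solutions defined by the quasi-interior is obtained in [14] under generalized convexity assumptions. The sublinear scalarizations of [10, 12] rest on cone separation hypotheses, and a radial scalarization of approximate efficiency is given in [9]. Example 8.1 exhibits an efficient point of a compact convex set that minimizes no continuous, convex, strictly monotone function.

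Our separating function combines classical ideas: the distance functions in Urysohn's lemma and in the oriented distance [16], Nachbin's monotone separation [19], and Wold's construction of a utility function along a fixed direction. Evren and Hüsseinov [5] treat the related problem of extending continuous strictly monotone functions from compact sets.

## 3 Basic Definitions and Preliminaries

From now on, $P\subseteq L$ is a closed convex cone and $q\in P\setminus(-P)$. The choice $P=\mathbb R_+q$ is allowed, so every pair $(S,q)$ of Section 2 satisfies $S-P\subseteq S$ for some $P$. Let $P^*:=\{y^*\in L^*:\langle y^*,p\rangle\ge0\ \ \forall p\in P\}$. By separating $-q$ from $P$, we fix $\ell\in P^*$ with $\langle\ell,q\rangle=1$.

A point $k\in P$ lies in the quasi-relative interior $\operatorname{qri}P$ if $\operatorname{cl}(P-\mathbb R_+k)$ is a subspace, and in the quasi-interior $\operatorname{qi}P$ if this set is $L$ [4]. By the bipolar theorem, for $k\in P$,

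$$k\in\operatorname{qri}P\iff\text{every }y^*\in P^*\text{ with }\langle y^*,k\rangle=0\text{ vanishes on }P.\tag{2}$$

Hence $\operatorname{qri}P+P\subseteq\operatorname{qri}P$, and $\ell$ is positive on $\operatorname{qri}P$. In particular, any point of $\operatorname{qri}P$ may serve as $q$. We write $\operatorname{ri}P$ for the interior of $P$ relative to $\operatorname{cl}(P-P)$. If it is nonempty, it equals $\operatorname{qri}P$ by the Hahn–Banach theorem.

The efficient and the weakly efficient points of $Y\subseteq L$ form the sets

$$E(Y,P):=Y\setminus\big(Y+[P\setminus(-P)]\big)\ \subseteq\ E_W(Y,P):=Y\setminus(Y+\operatorname{qri}P).$$

A function $\varphi:L\to\mathbb R$ is *monotone* if $\varphi(y)\le\varphi(y+k)$ for all $y\in L$, $k\in P$. It is *strictly $D$-monotone* if $\varphi(y)<\varphi(y+k)$ for all $y\in L$, $k\in D$. Let $\mathcal T$ be the class of continuous monotone functions $\varphi:L\to\mathbb R$ with

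$$\varphi(y+tq)=\varphi(y)+t\qquad\forall\,y\in L,\ t\in\mathbb R,$$

and let $\mathcal T(D)$ consist of its strictly $D$-monotone members. Every $\varphi\in\mathcal T$ is a Gerstewitz function, since $\varphi=\xi_{q,C}$ for the open set $C=\{\varphi<0\}$.

We call $D$ *admissible* if $\mathbb R_{++}q\subseteq D\subseteq P$, $D+P\subseteq D$, and at least one continuous, monotone, strictly $D$-monotone function exists on $L$.

**Proposition 3.1.** *The following sets are admissible:*

(a) $D_0:=P+\mathbb R_{++}q$;

(b) $\operatorname{qri}P$, *if* $q\in\operatorname{qri}P$;

(c) $P\setminus(-P)$, *if $L$ is separable and metrizable.*

*Moreover, if $L$ is normed and $Z\subseteq P\setminus(-P)$ is separable, then some $y^*\in P^*$ is positive on $Z$.*

*Proof.* For (a) and (b), use $\ell$. The open half-spaces $\{y^*>0\}$, $y^*\in P^*\setminus\{0\}$, cover $P\setminus(-P)$. A separable metrizable subset is therefore covered by countably many of them, say $\{y_n^*>0\}$. For (c), take $\sum_n2^{-n}\arctan\langle y_n^*,\cdot\rangle$. For the last assertion, take $\sum_n2^{-n}y_n^*/\|y_n^*\|$. □

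A set $A$ is *upper* if $A+P=A$, and *lower* if $A-P=A$. It is *line-free* if it contains no line of the form $y+\mathbb Rq$. Part (b) of the next proposition is the argument used for the finiteness of risk measures in [6].

**Proposition 3.2.** (a) *If $Y$ is bounded, then $\operatorname{cl}(Y+P)$ and $\operatorname{cl}(Y-P)$ are line-free.*

(b) *If $q\in\operatorname{qi}P$, then every closed upper or lower set other than $L$ is line-free.*

*Proof.* (a): The functional $\ell$ is bounded below on the first set and above on the second.

(b): An upper set containing $y+\mathbb Rq$ contains the dense set $y+P-\mathbb R_+q$. The case of lower sets is symmetric. □

The $G_\delta$ property below goes back to Phelps [20].

**Lemma 3.3.** *Let $L$ be normed and $q\in\operatorname{qri}P$. For $k\in P$ put $\sigma(k):=\inf_{t\ge0}\operatorname{dist}(tk-q,P)$. Then $\sigma$ is upper semicontinuous,*

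$$\sigma(k)=\max\{\langle y^*,q\rangle:\ y^*\in P^*,\ \|y^*\|\le1,\ \langle y^*,k\rangle=0\},\tag{3}$$

*and $\operatorname{qri}P=\{k\in P:\sigma(k)=0\}$. In particular, $\operatorname{qri}P$ is a $G_\delta$ set.*

*Proof.* The function $\sigma$ is an infimum of continuous functions. Its value at $k$ is the distance from $-q$ to the convex cone $P-\mathbb R_+k$, and (3) is the dual formula for that distance. By (2), a functional in $P^*$ vanishes on $P$ if and only if it vanishes at $q$. The description of $\operatorname{qri}P$ now follows from (2) and (3). □

Let $\Delta:=\{0,1\}^{\mathbb N}$. A subset of a Polish space is *analytic* if it is empty or a continuous image of a Polish space. It is *coanalytic* if its complement is analytic. We use the following facts [17, Sections 14, 18 and 37].

- **(F1)** Borel sets are analytic, and so are continuous images and preimages of analytic sets. Every analytic subset of a Polish space $X$ is the projection of a $G_\delta$ subset of $X\times\Delta$.
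- **(F2)** Some analytic subset of $\Delta$ has a non-analytic complement.
- **(F3)** If a Borel subset of a product $X\times X'$ of Polish spaces has compact sections in $X'$, then its projection on $X$ is Borel.
- **(F4)** The $\mathbf\Pi^1_2$ sets are the complements of projections of coanalytic sets. Equivalently, they are the sets $\{x:\forall\alpha\in\Delta,\ (x,\alpha)\in H\}$ with $H$ analytic. A $\mathbf\Pi^1_2$ set is *complete* if every $\mathbf\Pi^1_2$ subset of $\Delta$ is its preimage under a continuous map. A complete $\mathbf\Pi^1_2$ set is neither analytic nor coanalytic.

## 4 Continuous Scalarizing Functions and the Unified Vector Optimization Problem

We begin with a way to produce members of $\mathcal T(D)$.

**Lemma 4.1.** *Let $D$ be admissible, and let $g:L\to\mathbb R$ be continuous, monotone and strictly $D$-monotone. Assume that $g$ takes both signs on every line $y+\mathbb Rq$. Then $g(y-tq)=0$ has a unique solution $t=\varphi(y)$. The function $\varphi$ belongs to $\mathcal T(D)$ and has the same sign as $g$ at every point.*

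*Suppose in addition that $L$ is normed, that $g(y+tq)\ge g(y)+t$ for all $y$ and all $t\ge0$, and that $|g(y)-g(y')|\le\omega(\|y-y'\|)$ for all $y,y'$. Then $|\varphi(y)-\varphi(y')|\le\omega(\|y-y'\|)$.*

*Proof.* The function $t\mapsto g(y-tq)$ is continuous and strictly decreasing, and it changes sign. So $\varphi$ is well defined and $\varphi(y+tq)=\varphi(y)+t$. The sets

$$\{\varphi<t\}=\{y:g(y-tq)<0\},\qquad\{\varphi>t\}=\{y:g(y-tq)>0\}$$

are open. This gives continuity and, for $t=0$, the assertion on signs. If $k\in P$, then $g(y+k-\varphi(y)q)\ge0$, so $\varphi(y+k)\ge\varphi(y)$. Both inequalities are strict if $k\in D$.

Under the additional assumptions, let $t=\varphi(y)\ge t'=\varphi(y')$. Then

$$t-t'\le g(y-t'q)-g(y-tq)=g(y-t'q)-g(y'-t'q)\le\omega(\|y-y'\|).\qquad\square$$

In the following separation theorem the two sets may touch, and neither has to be convex or solid.

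**Theorem 4.2.** *Let $L$ be metrizable and $D$ admissible. Let $A$ be a nonempty closed upper set and $B$ a nonempty closed lower set. The following assertions are equivalent:*

(a) *$A$ and $B$ are line-free and $(A+D)\cap B=\emptyset$;*

(b) *some $\varphi\in\mathcal T(D)$ satisfies $\varphi\ge0$ on $A$ and $\varphi\le0$ on $B$;*

(c) *some $\varphi\in\mathcal T(D)$ is positive on $A\setminus B$, zero on $A\cap B$ and negative on $B\setminus A$.*

*Proof.* Clearly (c) implies (b).

(b) $\Rightarrow$ (a): The function $\varphi$ is positive on $A+D$, and it takes every real value on each line $y+\mathbb Rq$.

(a) $\Rightarrow$ (c): Let $d\le1$ be a compatible translation invariant metric, and let $d_A,d_B$ be the distance functions of $A,B$. Let $h_0$ be continuous, monotone and strictly $D$-monotone. Then $h:=\ell+\arctan h_0$ has the same properties, and $h(y+tq)\to\pm\infty$ as $t\to\pm\infty$. With $\theta(r):=1/(1+e^{-r})$, define

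$$g(y):=\theta(h(y))\,d_B(y)-\theta(-h(y))\,d_A(y).\tag{4}$$

This function is continuous and has the signs required in (c).

For $k\in P$ we have $A\subseteq A-k$ and $B-k\subseteq B$. Hence $d_A(y+k)\le d_A(y)$ and $d_B(y+k)\ge d_B(y)$. So, in passing from $y$ to $y+k$, the first product in (4) does not decrease and the second does not increase. Thus $g$ is monotone.

Let $k\in D$. By (a), either $y+k\notin B$ or $y\notin A$. In the first case

$$\theta(h(y+k))\,d_B(y+k)>\theta(h(y))\,d_B(y+k)\ge\theta(h(y))\,d_B(y).$$

In the second case

$$\theta(-h(y))\,d_A(y)>\theta(-h(y+k))\,d_A(y)\ge\theta(-h(y+k))\,d_A(y+k).$$

Thus $g$ is strictly $D$-monotone.

Fix $y$. Since $B$ is line-free, $c:=d_B(y+t_0q)>0$ for some $t_0$. For $t\ge t_0$,

$$g(y+tq)\ge c\,\theta(h(y+tq))-\theta(-h(y+tq)),$$

and the right-hand side tends to $c$ as $t\to+\infty$. Symmetrically, since $A$ is line-free, $g(y-tq)<0$ for large $t$. Lemma 4.1 now gives (c). □

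We turn to the unified problem. When $-r_0=\xi_{q,S}(0)$ is finite, put

$$\mathcal T_S:=\{\varphi\in\mathcal T:\ \varphi<0\text{ on }S,\ \ \varphi(0)=-r_0\},\qquad\widehat S:=S\cup(\operatorname{cl}S-\mathbb R_{++}q).$$

The members of $\mathcal T_S$ are finite, continuous Gerstewitz functions of open sets containing $S$, and they agree with $\xi_{q,S}$ at the origin. Our main theorem makes no assumption on $f$ or $M$.

**Theorem 4.3.** *Let $L$ be metrizable, $S-P\subseteq S$ and $-r_0=\xi_{q,S}(0)\in\mathbb R$. Then $\mathcal T_S\ne\emptyset$ if and only if $\operatorname{cl}S$ is line-free and $r_0q\notin\widehat S$. In that case, for $\varepsilon\ge0$ and $\bar x\in M$, the following assertions are equivalent:*

(a) *$\bar x\in E\big(\varphi(f(\cdot)-f(\bar x)),M,\varepsilon\big)$ for some $\varphi\in\mathcal T_S$;*

(b) *$\operatorname{cl}(f(M)+P)$ is line-free and does not meet $f(\bar x)-(\varepsilon+r_0)q+\widehat S$.*

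*Proof.* Put

$$A_0:=r_0q+P,\qquad A_1:=\operatorname{cl}(f(M)+P)-f(\bar x)+(\varepsilon+r_0)q .$$

Any $\varphi\in\mathcal T_S$ is nonpositive on $\operatorname{cl}S$, negative on $\widehat S$ and zero at $r_0q$. So the two conditions on $S$ are necessary. By the translation property, monotonicity and continuity, $\bar x$ is an $\varepsilon$-minimizer of $\varphi(f(\cdot)-f(\bar x))$ if and only if $\varphi\ge0$ on $A_1$. Hence (a) implies (b).

Now assume the two conditions on $S$. Take $A:=A_0$ to prove that $\mathcal T_S\neq\emptyset$, and $A:=A_0\cup A_1$ to prove (b) $\Rightarrow$ (a). In both cases take $B:=\operatorname{cl}S$, which is a closed, line-free lower set.

The set $A$ is closed and upper. A line-free upper set misses $y-tq$ for all large $t$, so a union of two such sets is line-free. Hence $A$ is line-free. Since $\widehat S$ is lower and $r_0q\notin\widehat S$, the set $A_0$ misses $\widehat S$. Therefore $A\cap\widehat S=\emptyset$ in both cases, which gives

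$$(A+D_0)\cap B=\emptyset\qquad\text{and}\qquad S\subseteq B\setminus A.$$

Finally, $r_0=\sup\{t:tq\in S\}$, so $r_0q\in A\cap B$. The function given by Theorem 4.2(c) for $D=D_0$ thus belongs to $\mathcal T_S$ and is nonnegative on $A$. □

For closed problems we obtain the characterization of [7] with the side condition (1) deleted.

**Corollary 4.4.** *Let $L$ be metrizable, $S-P\subseteq S$, $\operatorname{cl}S-\mathbb R_{++}q\subseteq S$, $-r_0=\xi_{q,S}(0)\in\mathbb R$ and $r_0q\notin S$. Let $f(M)+P$ be closed. Assume that $q\in\operatorname{qi}P$, or that $\operatorname{cl}S$ and $f(M)+P$ are line-free. Then, for $\varepsilon\ge0$ and $\bar x\in M$,*

$$\bar x\in E_S((\varepsilon+r_0)q)\iff\exists\,\varphi\in\mathcal T_S:\ \ \bar x\in E\big(\varphi(f(\cdot)-f(\bar x)),M,\varepsilon\big).$$

*Proof.* Here $\widehat S=S$. The set $S$ is lower and does not contain $(\varepsilon+r_0)q$. So the left-hand side says exactly that $f(M)+P$ misses $f(\bar x)-(\varepsilon+r_0)q+S$. This forces $f(M)+P\ne L$. Also $\operatorname{cl}S\ne L$, because $(r_0+1)q\notin\operatorname{cl}S$. Apply Theorem 4.3, together with Proposition 3.2(b) when $q\in\operatorname{qi}P$. □

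**Remark 4.5.** The conditions on $S$ in Corollary 4.4 hold, with $r_0=0$ and $\operatorname{cl}S=-P$ line-free, in the two standard models:

(i) weak efficiency, $S=-\operatorname{qri}P$ with $q\in\operatorname{qri}P$;

(ii) efficiency, $S=(-P)\setminus P$.

In general $S$ need not be convex or conic. The set $f(M)+P$ is closed if $f(M)$ is weakly compact, or if $f(M)$ is closed and satisfies free disposal, $f(M)+P=f(M)$. Two models of [7] are not covered, because $\mathcal T_S=\emptyset$ for them: strict efficiency, $S=-P$, and strong solutions, $S=L\setminus P$, when $\operatorname{int}P=\emptyset$.

For preferences given by an admissible set, we can describe all the sets of minimizers that occur.

**Theorem 4.6.** *Let $L$ be metrizable, $D$ admissible, $S=-D$ and $A:=\operatorname{cl}(f(M)+P)$.*

(a) *Let $\emptyset\neq N\subseteq M$ and $B:=\operatorname{cl}(f(N)-P)$. Then $N=E(\varphi\circ f,M)$ for some $\varphi\in\mathcal T(D)$ if and only if $A$ and $B$ are line-free, $(A+D)\cap B=\emptyset$ and $N=f^{-1}(B)$.*

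(b) *Assume that $f(M)+P$ is closed, and that $q\in\operatorname{qi}P$ or $f(M)$ is bounded. Then*

$$E_S=\bigcup_{\varphi\in\mathcal T(D)}E(\varphi\circ f,M).\tag{5}$$

*Moreover, for each nonempty compact $K\subseteq f(E_S)$ there is $\varphi\in\mathcal T(D)$ with $E(\varphi\circ f,M)=f^{-1}(K-P)$.*

*Proof.* (a): Let $N=E(\varphi\circ f,M)$. After adding a constant to $\varphi$, the minimum is $0$. Then $\varphi\ge0$ on $A$ and $\varphi\le0$ on $B$. This gives $N=f^{-1}(B)$, and Theorem 4.2 gives the other conditions. The converse follows from Theorem 4.2(c).

(b): Strict monotonicity gives the inclusion $\supseteq$ in (5). Let $K$ be as stated and $B:=K-P$, which is closed. If $f(x)+p+k=\bar y-p'$ with $\bar y\in K$, $p,p'\in P$ and $k\in D$, then $f(x)-\bar y\in-D$. Since $0\notin D$, this contradicts $\bar y\in f(E_S)$. So $(A+D)\cap B=\emptyset$, and in particular $A\ne L$. Both $A$ and $B$ are line-free by Proposition 3.2, and Theorem 4.2(c) provides $\varphi$. Taking singletons for $K$ completes the proof of (5). □

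For $K=\{f(\bar x)\}$ with $\bar x\in E_S$, the set $f^{-1}(K-P)$ equals $E(\xi_{q,f(\bar x)+S}\circ f,M)$. So, under the hypotheses of (b), each piece of the decomposition in [7, Theorem 4.8] is the set of minimizers of a finite, continuous, strictly monotone function. If $f(E_S)$ is nonempty and compact, one such function gives all of $E_S$.

We next determine how regular $\varphi$ can be. A *modulus* is a continuous, nondecreasing, subadditive function $\omega:\mathbb R_+\to\mathbb R_+$ with $\omega(0)=0$. We say that $\varphi$ has modulus $\omega$ if $|\varphi(y)-\varphi(y')|\le\omega(\|y-y'\|)$ for all $y,y'$.

**Theorem 4.7.** *Let $L$ be normed. Let $D=\operatorname{qri}P$ with $q\in\operatorname{qri}P$, or let $D=P\setminus(-P)$ with $L$ separable. Assume that $Y+P$ is closed and $\bar y\in Y\setminus(Y+D)$, and put*

$$\delta(t):=\operatorname{dist}(\bar y-tq,\,Y+P),\qquad t>0.$$

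(a) *If $\varphi\in\mathcal T$ has modulus $\omega$ and $\bar y\in E(\varphi,Y)$, then $\omega(\delta(t))\ge t$ for all $t>0$.*

(b) *If a modulus $\omega$ satisfies $\omega(\delta(t))\ge t$ for all $t>0$, then for each $\eta>0$ there is $\varphi\in\mathcal T(D)$ with modulus $r\mapsto\omega(r)+\eta r$ and $\bar y\in E(\varphi,Y)$.*

(c) *The point $\bar y$ minimizes on $Y$ a uniformly continuous member of $\mathcal T(D)$ if and only if $\liminf_{t\to+\infty}\delta(t)/t>0$. This always holds when $Y$ is bounded. It minimizes a Lipschitz member if and only if $\inf_{t>0}\delta(t)/t>0$.*

*Proof.* We may take $\bar y=0$. Put $A:=Y+P$. Then $0\in A$ and $(A+D)\cap(-P)=\emptyset$. In particular, the continuous function $\delta$ is positive.

(a): For $a\in A$,

$$0\le\varphi(a)-\varphi(0)=\varphi(a)-\varphi(-tq)-t\le\omega(\|a+tq\|)-t.$$

Take the infimum over $a$.

(b): We use an envelope of McShane type,

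$$\varphi_0(y):=\inf_{t\in\mathbb R}\big\{t+\omega(\operatorname{dist}(y-tq,-P))\big\}.$$

If $y\in A$ and $t<0$, then $\operatorname{dist}(y-tq,-P)\ge\delta(-t)$, so the expression in braces is nonnegative. It is also nonnegative for $t\geq0$. Thus $\varphi_0\ge0$ on $A$, and $t=0$ gives $\varphi_0(0)=0$. Each function under the infimum is monotone in $y$ and has modulus $\omega$. Hence $\varphi_0$ is finite and monotone and has modulus $\omega$. A change of the variable $t$ gives the translation property, so $\varphi_0\in\mathcal T$.

Let $g_1$ be the function (4) with $B=-P$, $d(y,y')=\min\{1,\|y-y'\|\}$, and $h\in P^*$ positive on $D$ (Proposition 3.1). It is Lipschitz, because all four factors are bounded and Lipschitz. As in the proof of Theorem 4.2, it is monotone, strictly $D$-monotone, nonnegative on $A$ and zero at $0$; these properties did not use line-freeness. Choose $c>0$ such that $cg_1$ is $\eta$-Lipschitz, and apply both parts of Lemma 4.1 to $\varphi_0+cg_1$.

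(c): The Lipschitz statement is (a) and (b) for linear $\omega$. A uniformly continuous function on a normed space has a modulus $\omega$, and $\omega(r)\le(r+1)\omega(1)$. So (a) gives $\liminf_{t\to+\infty}\delta(t)/t>0$.

Conversely, this condition gives $c_s:=\inf_{t\ge s}\delta(t)/t>0$ for every $s>0$. The concave function $\omega(r):=\inf_{s>0}(s+r/c_s)$ is a modulus. We have $s+\delta(t)/c_s\ge t$ both when $s\ge t$ and when $s<t$, so (b) applies. Finally, if $Y$ is bounded, then $\delta(t)\ge(t+\inf_Y\ell)/\|\ell\|$. □

The next example shows that closedness of $Y+P$ and metrizability cannot be omitted, even if the translation property is given up.

**Example 4.8.** (i) Let $L=\mathbb R^2$, $P=\mathbb R^2_+$ and $Y=\{0\}\cup\{(1/n,-n):n\ge1\}$. The set $Y$ is closed and $0$ is efficient. Suppose that a continuous, strictly $(P\setminus\{0\})$-monotone $\varphi$ is minimized on $Y$ at $0$. Then

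$$\varphi(0)\le\varphi(1/n,-n)\le\varphi(1/n,-1)\to\varphi(0,-1)<\varphi(0),$$

which is impossible.

(ii) Let $\Gamma$ be uncountable, $L=\mathbb R^\Gamma$ with the product topology, and $P=\mathbb R^\Gamma_+$. Then $\operatorname{qi}P=\operatorname{qri}P=\mathbb R_{++}^\Gamma$. Let $K$ be the set of functions $\Gamma\to\{0,1,\frac12,\frac13,\dots\}$ that take each nonzero value at most once. It is closed in a compact product, so $Y:=-K$ is compact. Elements of $K$ have countable support, so $0\in E_W(Y,P)$.

A continuous function $\varphi$ on $\mathbb R^\Gamma$ depends only on a countable set $\Gamma_0$ of coordinates [21]. Take $k\in K$ with support $\Gamma_0$. If $\varphi$ is strictly $\operatorname{qri}P$-monotone, then

$$\varphi(-k)=\varphi(-k-\mathbf 1_{\Gamma\setminus\Gamma_0})<\varphi(0).$$

So $0$ minimizes no such function on $Y$.

## 5 Characterizing when a Fixed Scalarization Describes Weak Efficiency

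Throughout this section and the next, $L$ is a Banach space and $q\in\operatorname{qri}P$.

For convex sets there is a simple family that does not depend on the problem. Minimizing a linear functional over a lower section is a classical test for efficiency [24]. We show that it is an exact test for weak efficiency. The series in the proof is the device used to produce quasi-relative interior points in [4], although no separability is needed here.

**Theorem 5.1.** *Assume that $Y$ or $Y+P$ is closed and convex, and let $\bar y\in Y$. Then $\bar y\in E_W(Y,P)$ if and only if $\bar y$ minimizes over $Y\cap(\bar y-P)$ some $y^*\in P^*$ with $\langle y^*,q\rangle=1$.*

*Proof.* By (2), such a functional is positive on $\operatorname{qri}P$. This proves sufficiency.

Let $\bar y\in E_W(Y,P)$, and let $Z$ be whichever of $Y$ and $Y+P$ is closed and convex. The set $K:=P\cap(\bar y-Z)$ is nonempty, closed and convex, and it misses $\operatorname{qri}P$. Choose $k_n\in K$ with $\sigma(k_n)\to m:=\inf_K\sigma$. Choose $\lambda_n>0$ with $\sum\lambda_n=1$ and $\sum\lambda_n\|k_n\|<+\infty$. Then $\bar k:=\sum\lambda_nk_n\in K$. A functional in $P^*$ that vanishes at $\bar k$ vanishes at every $k_n$, so $\sigma(\bar k)\le\sigma(k_n)$ by (3). Therefore $m=\sigma(\bar k)$, and $m>0$ by Lemma 3.3.

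For $k\in K$, the set

$$F(k):=\{y^*\in P^*:\ \|y^*\|\le1,\ \langle y^*,k\rangle=0,\ \langle y^*,q\rangle\ge m\}$$

is weak* compact, and it is nonempty by (3). If $k$ is the average of $k^1,\dots,k^j\in K$, then $F(k)\subseteq\bigcap_iF(k^i)$. By compactness, all the sets $F(k)$ have a common element. It is constant on $Y\cap(\bar y-P)$ and positive at $q$, and it remains to normalize it. □

Without convexity the situation is different. The following construction adapts the Cantor schemes behind the theorems of Hurewicz and Mycielski; see [17, Sections 19 and 21].

**Lemma 5.2.** *Assume that $\operatorname{ri}P=\emptyset$. There is a continuous injection $u:\Delta\to L$ with the following property. For every $G_\delta$ set $G\subseteq\Delta^3$ there are compact sets $Y_\gamma\subseteq L$, depending continuously on $\gamma\in\Delta$ in the Hausdorff metric, such that*

(a) $Y_\gamma\setminus E(Y_\gamma,P)=u(\Delta)$;

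(b) *$u(\alpha)\notin E_W(Y_\gamma,P)$ if and only if $(\gamma,\alpha,\beta)\in G$ for some $\beta\in\Delta$.*

*Proof.* We may replace $L$ by $\operatorname{cl}(P-P)$. Then $\operatorname{int}P=\emptyset$, and by (2) no nonzero element of $P^*$ vanishes at a point of $\operatorname{qri}P$. Let $\Delta_\infty$ be the set of sequences in $\Delta$ with infinitely many ones.

*Step 1: there is a continuous $v_0:\Delta\to P\setminus(-P)$ with $v_0^{-1}(\operatorname{qri}P)=\Delta_\infty$.*

By Lemma 3.3, the sets $U_n:=\{k\in P:\sigma(k)<2^{-n}\}$ are relatively open and decrease to $\operatorname{qri}P$. They are dense in $P$, since they contain $P+\mathbb R_{++}q$. By the Bishop–Phelps theorem [2], the support points of a closed convex subset of a Banach space are dense in its boundary. Here the boundary of $P$ is $P$, and a nonzero element of $P^*$ vanishes at each support point. So $P\setminus\operatorname{qri}P$ is also dense in $P$.

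For finite binary words $s$ we define nonempty relatively open sets $W_s\subseteq P$ and points $x_s\in W_s\setminus\operatorname{qri}P$. Start with $W_\emptyset:=\{k\in P:\langle\ell,k\rangle>0\}$ and any such $x_\emptyset$. Given $W_s$ and $x_s$, choose $W_{s0}$ and $W_{s1}$ of diameter at most $2^{-|s|}$ with

$$x_s\in W_{s0},\qquad\operatorname{cl}W_{s0}\subseteq W_s,\qquad\operatorname{cl}W_{s1}\subseteq W_s\cap U_{|s|}.$$

Put $x_{s0}:=x_s$, and pick any $x_{s1}\in W_{s1}\setminus\operatorname{qri}P$.

Let $v_0(\beta)$ be the unique point of $\bigcap_nW_{\beta|n}$. The map $v_0$ is continuous and takes values in $W_\emptyset\subseteq P\setminus(-P)$. If $\beta\in\Delta_\infty$, then $v_0(\beta)$ lies in infinitely many $U_n$, hence in $\operatorname{qri}P$. Otherwise $v_0(\beta)=x_s\notin\operatorname{qri}P$ for some $s$.

*Step 2: normalization.*

Let $L_1$ be the closed span of $v_0(\Delta)$, which is separable. By Proposition 3.1, some $z^*\in P^*$ is positive on $L_1\cap(P\setminus(-P))$. The map $v:=v_0/\langle z^*,v_0\rangle$ keeps the properties of Step 1. Since $z^*=1$ on $v(\Delta)$,

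$$v(\beta)-v(\beta')\notin P\setminus(-P)\qquad\forall\,\beta,\beta'\in\Delta.\tag{6}$$

Put $K:=v(\Delta)\cup\{0\}$.

*Step 3: the closed set $P+K-K$ has empty interior.*

Take $z_n\notin P$ with $z_n\to q$, and $y_n^*\in P^*$ with $\|y_n^*\|=1$ and $\langle y_n^*,z_n\rangle<0$. Then $0\le\langle y_n^*,q\rangle\le\|q-z_n\|\to0$. Every weak* cluster point of $(y_n^*)$ lies in $P^*$ and vanishes at $q$, so it is $0$. By weak* compactness of the dual ball, $y_n^*\to0$ weak*, and hence uniformly on compact sets. If $P+K-K$ contained a ball with centre $z$ and radius $r>0$, we would have

$$\langle y_n^*,z\rangle-r\ge\min_{K-K}y_n^*.$$

Letting $n\to\infty$ gives $-r\ge0$, a contradiction.

*Step 4: the map $u$.*

The set $N:=(P+K-K)\cup(-P+K-K)$ is symmetric, closed and nowhere dense, and it contains $0$. So every closed ball $V_s$ of positive radius has two interior points whose difference is not in $N$. Around them choose closed balls $V_{s0},V_{s1}\subseteq V_s$, of positive radii at most $2^{-|s|}$, with $(V_{s0}-V_{s1})\cap N=\emptyset$. Starting from any ball, let $u(\alpha)$ be the unique point of $\bigcap_nV_{\alpha|n}$. Then $u$ is continuous, and

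$$u(\alpha)-u(\alpha')\notin P+K-K\qquad\text{whenever }\alpha\ne\alpha'.\tag{7}$$

In particular, $u$ is injective.

*Step 5: the sets $Y_\gamma$.*

Write $G=\bigcap_nO_n$ with $O_n$ open and decreasing. Write each $O_n$ as a disjoint union of clopen sets $C_{n,j}$, $j\in\mathbb N$, some of which may be empty. Identify $\mathbb N$ with $\mathbb N^2$, and let $\rho(w)\in\Delta$ have a one at $(n,j)$ exactly when $w\in C_{n,j}$. Then $\rho:\Delta^3\to\Delta$ is continuous and $\rho^{-1}(\Delta_\infty)=G$. Define

$$Y_\gamma:=u(\Delta)\cup\{u(\alpha)-v(\rho(\gamma,\alpha,\beta)):\ \alpha,\beta\in\Delta\}.$$

These sets are compact, and they depend continuously on $\gamma$ because $v\circ\rho$ is uniformly continuous.

By (7), the difference of two points of $Y_\gamma$ that correspond to different values of $\alpha$ is not in $P$. So it suffices to compare points with the same $\alpha$. Since $v$ takes values in $P\setminus(-P)$, the point $u(\alpha)$ is not efficient. By the same fact and (6), every point $u(\alpha)-v(\rho(\gamma,\alpha,\beta))$ is efficient. This proves (a). Finally, $u(\alpha)\notin E_W(Y_\gamma,P)$ exactly when $v(\rho(\gamma,\alpha,\beta))\in\operatorname{qri}P$ for some $\beta$, which is (b). □

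**Theorem 5.3.** *Let $L$ be a Banach space and $q\in\operatorname{qri}P$, and put $S=-\operatorname{qri}P$. The following assertions are equivalent:*

(a) $\operatorname{ri}P\ne\emptyset$;

(b) *for all $M$, $f$ and $\bar x\in M$:* $\ \bar x\in E_S\iff\bar x\in E(\xi_{q,f(\bar x)+S}\circ f,M)$;

(c) *there is a lower semicontinuous $\psi:L\to\mathbb R\cup\{\pm\infty\}$ such that, for all compact $Y$ and all $\bar y\in Y$:* $\ \bar y\in E_W(Y,P)\iff\bar y\in E(\psi(\cdot-\bar y),Y)$;

(d) *for each nonempty compact $Y$ there are a Polish space $\Lambda$ and a Borel function $\Psi:\Lambda\times Y\to\mathbb R\cup\{+\infty\}$, lower semicontinuous in the second variable, with*

$$E_W(Y,P)=\bigcup_{\lambda\in\Lambda}E(\Psi(\lambda,\cdot),Y);$$

(e) *$E_W(Y,P)$ is an analytic subset of $Y$ for each compact $Y$.*

*Proof.* Since $D_0\subseteq\operatorname{qri}P\subseteq P$, we have $\xi_{q,S}=\xi_{q,-P}=:\xi$. This function is monotone, and it is lower semicontinuous because $\{\xi\le t\}=tq-P$. Moreover $\xi\ge\ell$, $\xi(0)=0$ and $\{\xi<0\}=-D_0$.

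(a) $\Rightarrow$ (b): If $k\in\operatorname{qri}P=\operatorname{ri}P$, then $k-tq\in P$ for small $t>0$. So $\operatorname{qri}P=D_0$, that is, $S=\{\xi<\xi(0)\}$.

(b) $\Rightarrow$ (c): Take $\psi=\xi$.

(c) $\Rightarrow$ (e): The set $\{(\bar y,y)\in Y^2:\psi(y-\bar y)<\psi(0)\}$ is $\sigma$-compact, and so is its projection $Y\setminus E_W(Y,P)$. Hence $E_W(Y,P)$ is Borel.

(a) $\Rightarrow$ (d): Take $\Lambda=Y$ and $\Psi(a,y)=\xi(y-a)$. By (b), each weakly efficient $\bar y$ minimizes $\Psi(\bar y,\cdot)$. Conversely, let $\bar y$ minimize $\Psi(a,\cdot)$. The minimum is finite, because $\xi\geq\ell$ and $\Psi(a,a)=0$. A point of $Y\cap(\bar y-D_0)$ would give a smaller value. As $D_0=\operatorname{qri}P$, we get $\bar y\in E_W(Y,P)$.

(d) $\Rightarrow$ (e): Let $m(\lambda):=\min_Y\Psi(\lambda,\cdot)$. For $c\in\mathbb R$, the set $\{m\le c\}$ is the projection of the Borel set $\{\Psi\le c\}$, whose sections are compact. So $m$ is Borel by (F3). Then $E_W(Y,P)$ is the projection of the Borel set $\{(\lambda,y):\Psi(\lambda,y)\le m(\lambda)\}$, and it is analytic.

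(e) $\Rightarrow$ (a): Suppose that $\operatorname{ri}P=\emptyset$. By (F1) and (F2), there is a $G_\delta$ set $G_0\subseteq\Delta^2$ whose projection $H$ on the first factor has a non-analytic complement. Apply Lemma 5.2 to $G=\Delta\times G_0$, and fix any $\gamma$. Then $u^{-1}(E_W(Y_\gamma,P))=\Delta\setminus H$, so $E_W(Y_\gamma,P)$ is not analytic. □

**Remark 5.4.** The union in [7, Theorem 4.8] is indexed by the unknown set $E_S$ itself, while the union in (5) runs over the whole class $\mathcal T(D)$. If $\operatorname{ri}P=\emptyset$, then for weak efficiency neither index set can in general be replaced by a Polish parameter space as in (d). In contrast, $E(Y,P)$ is a $G_\delta$ set for every compact $Y$, because $P\setminus(-P)$ is an $F_\sigma$ set. In this descriptive sense weak efficiency is the more complicated of the two notions.

## 6 On the Coincidence of the Efficient and Weakly Efficient Sets

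By [7, Corollary 5.3], $E_W(Y,P)=E(Y,P)$ is equivalent to the following Assumption (H): whenever two weakly efficient points differ by an element of $P\setminus(-P)$, their midpoint lies in $Y+\operatorname{qri}P$. For convex sets, Theorem 5.1 gives a criterion that does not refer to the weakly efficient set.

**Corollary 6.1.** *Assume that $Y$ or $Y+P$ is closed and convex. Then $E_W(Y,P)=E(Y,P)$ if and only if, for every $\bar y\in Y\setminus E(Y,P)$, no $y^*\in P^*$ with $\langle y^*,q\rangle=1$ is constant on $Y\cap(\bar y-P)$.*

*Proof.* A functional in $P^*$ attains its maximum over $Y\cap(\bar y-P)$ at $\bar y$. So it is minimized at $\bar y$ exactly when it is constant on that set. Apply Theorem 5.1. □

For general compact sets we can measure how complex any equivalent criterion must be. When $L$ is separable, the nonempty compact subsets of $L$ form a Polish space $\mathcal K(L)$ under the Hausdorff metric.

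**Theorem 6.2.** *Let $L$ be a separable Banach space, $q\in\operatorname{qri}P$, and*

$$\mathcal H:=\{Y\in\mathcal K(L):\ E_W(Y,P)=E(Y,P)\}.$$

(a) *If $\operatorname{int}P\ne\emptyset$, then $\mathcal H$ is a $G_\delta$ set.*

(b) *If $\operatorname{ri}P\ne\emptyset$, then $\mathcal H$ is coanalytic.*

(c) *If $\operatorname{ri}P=\emptyset$, then $\mathcal H$ is a complete $\mathbf\Pi^1_2$ set.*

*Proof.* The set $X:=\{(Y,y)\in\mathcal K(L)\times L:y\in Y\}$ is closed. Let $\pi:X\to\mathcal K(L)$ be the projection, and for $D\subseteq L$ put

$$X_D:=\{(Y,y)\in X:\ Y\cap(y-D)\ne\emptyset\}.$$

If $Y_n\to Y$ and $y_n\in Y_n$, then a subsequence of $(y_n)$ converges to a point of $Y$. Hence $\pi$ is a closed map, and $X_D$ is closed when $D$ is closed. So $X_D$ is $F_\sigma$ when $D$ is $F_\sigma$, in particular for $D=P\setminus(-P)$. Also, $X_D$ is open in $X$ when $D$ is open, and analytic when $D$ is Borel. Now

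$$\mathcal K(L)\setminus\mathcal H=\pi\big(X_{P\setminus(-P)}\setminus X_{\operatorname{qri}P}\big).$$

In case (a), $\operatorname{qri}P$ is open, so the set in parentheses and its image are $F_\sigma$. In case (b), $\operatorname{qri}P=\operatorname{ri}P$ is $F_\sigma$, so the set in parentheses is Borel and its image is analytic. In general $\operatorname{qri}P$ is Borel by Lemma 3.3, so the set in parentheses is coanalytic and $\mathcal H$ is $\mathbf\Pi^1_2$.

It remains to prove completeness in (c). By (F1) and (F4), every $\mathbf\Pi^1_2$ subset of $\Delta$ has the form

$$C=\{\gamma:\ \forall\alpha\ \exists\beta,\ (\gamma,\alpha,\beta)\in G\}$$

with $G\subseteq\Delta^3$ a $G_\delta$ set. Take the continuous map $\gamma\mapsto Y_\gamma$ of Lemma 5.2. By part (a) of the lemma, $Y_\gamma\in\mathcal H$ exactly when no $u(\alpha)$ is weakly efficient. By part (b), this happens exactly when $\gamma\in C$. □

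Thus, when $L$ is separable and $\operatorname{ri}P=\emptyset$, Assumption (H) is not equivalent on compact sets to any Borel, analytic or coanalytic condition on $Y$.

## 7 Applications in $L^p$

Let $\Omega\subseteq\mathbb R^n$ be nonempty, open and bounded, and let $1\le p<+\infty$. Take $L=L^p(\Omega)$, $P=L^p_+$ and $q=\mathbf 1$. Then $\operatorname{ri}P=\emptyset$, and $\operatorname{qi}P=\operatorname{qri}P$ is the set $L^p_{++}$ of functions that are positive a.e. [4]. The function $\xi_{q,-P}$ is the essential supremum. If the elements of $L^p$ are read as losses, the members of $\mathcal T$ are the finite, continuous, cash-additive risk measures.

**Proposition 7.1.** *Let $Y+L^p_+$ be closed and $\bar y\in Y$.*

(a) *The point $\bar y$ is weakly efficient if and only if it minimizes on $Y$ some $\varphi\in\mathcal T(L^p_{++})$. It is efficient if and only if it minimizes some $\varphi\in\mathcal T(L^p_+\setminus\{0\})$. If $Y$ is bounded, $\varphi$ can be taken uniformly continuous in both cases.*

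(b) *Assume also that $Y+L^p_+$ is convex. Then $\bar y$ is weakly efficient if and only if there is a set $\Omega'\subseteq\Omega$ of positive measure such that every $y\in Y$ with $y\le\bar y$ equals $\bar y$ a.e. in $\Omega'$.*

*Proof.* Part (a) follows from Theorems 4.6 and 4.7. For the necessity in (b), take $y^*$ from Theorem 5.1, identify it with a nonnegative function, and put $\Omega':=\{y^*>0\}$. Sufficiency is clear. □

Theorem 5.3 also gives a compact $Y\subseteq L^p$ for which $E_W(Y,P)$ is not Borel. Since $E_W(Y+P,P)\cap Y=E_W(Y,P)$, the closed free-disposal set $Y+P$ has a non-Borel weakly efficient set as well. For a solid cone, the weakly efficient set of a closed free-disposal set is simply its boundary.

**Example 7.2.** Let $\Omega=\,]0,1[$, $k(s)=s$ and $Y=\{-\lambda k:0\le\lambda\le1\}$. The essential supremum vanishes on all of $Y$. So, for the candidate $\bar y=0$, every feasible point solves the scalar problem of [7], and the side condition (1) is the entire vector problem. Each $\varphi\in\mathcal T(L^p_{++})$ has the unique minimizer $-k$, which is the only weakly efficient point.

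## 8 Applications in $l^p$

Let $1\le p<+\infty$, $L=l^p$ and $P=l^p_+$, and let $q\in l^p$ have positive coordinates. Proposition 7.1 holds here with the same proof, with a single coordinate in place of $\Omega'$. The next example shows that uniform continuity cannot be improved to any prescribed modulus, even for compact convex sets.

**Example 8.1.** Let $\omega$ be any modulus. Choose indices $i_1<i_2<\cdots$ with $\omega(q_{i_n})<4^{-n}/n$. With $e_i$ the unit vectors, put

$$y_n:=q_{i_n}e_{i_n}-4^{-n}q,\qquad Y:=\Big\{\sum_{n\ge1}\lambda_ny_n:\ \lambda_n\ge0,\ \sum_{n\ge1}\lambda_n\le1\Big\}.$$

Since $y_n\to0$, the set $Y$ is compact and convex.

The point $0$ is efficient. Indeed, let $\sum\lambda_ny_n\le0$ and put $\tau:=\sum4^{-n}\lambda_n$. The coordinate $i_n$ gives $\lambda_n\le\tau$. Hence $\tau\le\tau/3$, and all $\lambda_n$ vanish. By Theorem 4.7, $0$ minimizes on $Y$ a uniformly continuous member of $\mathcal T(l^p_+\setminus\{0\})$.

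On the other hand, let $\varphi\in\mathcal T$ be minimized on $Y$ at $0$. From $\varphi(y_n)\ge\varphi(0)$ we get

$$\varphi(q_{i_n}e_{i_n})-\varphi(0)\ge4^{-n}>n\,\omega(\|q_{i_n}e_{i_n}\|).$$

So no multiple of $\omega$ is a modulus for $\varphi$, even near $0$.

Now take $\omega(r)=r$, and let $\psi:l^p\to\mathbb R$ be continuous, convex and strictly $\operatorname{qri}P$-monotone. Put $c:=\psi(0)-\psi(-q)>0$, and let $C$ be a Lipschitz constant for $\psi$ near $0$. For large $n$,

$$\psi(y_n)\le\psi(-4^{-n}q)+Cq_{i_n}\le\psi(0)-4^{-n}(c-C/n)<\psi(0).$$

Thus $0$ minimizes no such $\psi$ on $Y$. The functions in Theorem 4.6 therefore cannot be required to be convex, and the lower section in Theorem 5.1 cannot be replaced by $Y$.

## 9 Conclusions

In metrizable locally convex spaces, we have determined when a solution of the unified vector problem is characterized by a finite, continuous Gerstewitz function with no side condition. For weak efficiency this is the case, with a strictly monotone function, whenever the closed convex cone has a quasi-interior point and $f(M)+P$ is closed.

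In Banach spaces, the relative interior of the cone decides whether a fixed lower semicontinuous function, or a Borel-parametrized family of them, can describe weak efficiency on all compact sets. When it is empty, weakly efficient sets need not be Borel and, in separable spaces, their coincidence with the efficient sets is $\mathbf\Pi^1_2$-complete. Closed convex problems still admit an exact linear scalarization on lower sections. It would be of interest to find further classes of problems that admit a parametric description.
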